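# Tight Failure Probabilities for Distributed Maximization of Submodular plus Diversity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ relevant and non-redundant objects is often modeled as maximizing a monotone submodular function plus a sum of pairwise distances. Ghadiri and Schmidt showed that shuffling the data over $m$ machines and running two rounds of greedy selection gives a $1/31$-approximation in expectation. We determine how far this can be strengthened to a guarantee for a single shuffle. For $16\le t\le \sqrt{\min\{k,m\}}/60$, the worst-case probability that the algorithm returns less than a $1/t$ fraction of the optimum is
$$\exp\Big(-\Theta\Big(\frac{t^2k\ln M}{M}\Big)\Big),\qquad M=\min\{m,\,t\sqrt k\}.$$
For any number of machines, one run gives a $1/16$-approximation with probability $1-k^{-\Omega(\sqrt k)}$. When $m\ge\sqrt k$, this rate cannot be improved for any constant factor. The lower bound holds for the multi-label feature selection objective on binary datasets. Both bounds also apply to randomized distributed greedy for submodular maximization alone.

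## 1 Introduction

Feature selection, summarization and search all ask for a small set whose members are useful and differ from one another. A standard objective for these tasks adds a monotone submodular function to a sum-sum diversity function. Ghadiri and Schmidt (2019) gave a distributed algorithm for this objective and applied it to multi-label feature selection. Each feature is sent to a random machine, each machine greedily selects $k$ features, and a master selects $k$ of these. They proved an expected approximation factor of $1/31$ for $k\ge 10$.

A huge dataset is usually shuffled only once, and an expectation says little about one run. By itself, the factor $1/31$ only ensures a $1/62$-approximation with probability $1/61$. Ghadiri and Schmidt observed much better behavior in their experiments, where fresh random partitions did not produce poor solutions. On the other hand, very bad partitions do exist (Barbosa et al., 2015). In this paper we determine how likely they are.

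### Our Contributions

- We construct binary multi-label datasets on which the algorithm loses a factor $t$ with probability $\exp(-O(t^2k\ln M/M))$. No tiebreaking rule and no computation on the master avoids this loss.
- We prove a matching upper bound for every submodular plus diversity function and every $t\ge16$. To our knowledge, this is the first high-probability guarantee for a single shuffle that covers all monotone submodular functions, even without a diversity term.
- We improve the expected factor of the algorithm from $1/31$ to $1/10$, and show that no analysis can raise it above $1/4$.

Section 2 reviews earlier work and Section 3 defines the problem and the algorithm. Section 4 states the results and derives the upper bound. Section 5 constructs the hard datasets. The lemmas are proved in the appendices.

## 2 Related Work

### Diversity Maximization and Submodular Maximization

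Borodin et al. (2017) gave a centralized greedy $1/2$-approximation for submodular plus diversity functions. For diversity alone, Zadeh et al. (2017) gave a distributed algorithm that succeeds with high probability, and Epasto et al. (2019) later improved the distributed guarantees. Diversity has constant-factor core-sets under every partition (Indyk et al., 2014; Aghamolaei et al., 2015), so large losses must come from the submodular term. Our Lemma 1 sharpens the matching argument that Ghadiri and Schmidt adapted from Aghamolaei et al.

### Composable Core-sets

Indyk et al. (2014) showed that coverage functions have no small constant-factor composable core-sets under arbitrary partitions. Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015) obtained constant factors in expectation by partitioning at random. Such guarantees can be amplified by repetition, at the cost of shuffling and processing the data again. Mirzasoleiman et al. (2016) gave high-probability bounds under Lipschitz and density assumptions, which we do not make.

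For arbitrary partitions, Barbosa et al. bound the loss of two-round greedy by $O(\min\{\sqrt k,m\})$, and give an example with $m\approx k$ and loss $\Omega(\sqrt k)$. The extreme case of our theorems shows that the loss is $\Theta(\sqrt{\min\{k,m\}})$ in general. Their example uses decoy sets to keep greedy from selecting optimal elements, and we borrow this idea. Our additional task is to make the bad partition as likely as possible.

The analyses in expectation rest on the fact that deleting an unselected element does not change a greedy output. We turn this fact into an exponential moment inequality. Deleting a block that avoids the selected elements is also used in the analysis of stable sample compression (Bousquet et al., 2020).

## 3 Problem Formulation

Let $k,m\ge2$, and let $U$ be a finite set with $|U|\ge k$. Let $g$ be a non-negative monotone submodular function on $U$, and let $d$ be a metric. Distinct elements may have distance zero, as repeated features do. We maximize
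$$f(S)=g(S)+D(S),\qquad D(S)=\sum_{\{x,y\}\subseteq S}d(x,y),$$
subject to $|S|=k$. Fix an optimal set $O$ and let $\mathrm{OPT}=f(O)$. We assume $g(\emptyset)=0$, since subtracting $g(\emptyset)$ changes no greedy choice and can only lower the approximation ratio. Write $\Delta(x\mid X)=g(X\cup\{x\})-g(X)$ and $d(x,X)=\sum_{y\in X}d(x,y)$.

In the feature selection model of Ghadiri and Schmidt, $U$ is a set of features and $L$ is a set of labels. The objective is
$$f(S)=(1-\lambda)\frac{k(k-1)}{2p|L|}\sum_{\ell\in L}\operatorname*{top}\nolimits^p_{x\in S}\frac{I(x,\ell)}{\sqrt{H(x)H(\ell)}}+\lambda\sum_{\{x,y\}\subseteq S}\Big(1-\frac{I(x,y)}{H(x,y)}\Big).\tag{1}$$
Here $I$ is mutual information, $H$ is entropy, and $\operatorname{top}^p$ sums the $p$ largest values.

Their algorithm uses two subroutines. Ties are broken by a fixed order on $U$.

- **Greedy$(T)$.** Start with $S=\emptyset$. For $\min\{k,|T|\}$ steps, add the $x\in T\setminus S$ that maximizes $\Delta(x\mid S)+d(x,S)$.
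- **AltGreedy$(T)$.** Do the same with the score $\frac12\Delta(x\mid S)+d(x,S)$.
- **Distributed Greedy.** Send each $x\in U$ to an independent uniform machine $\sigma(x)\in[m]$. Let $S_i=\text{Greedy}(\sigma^{-1}(i))$ and $C=\bigcup_iS_i$. Return $A=\text{AltGreedy}(C)$.

We regard $S_i$ as a sequence, and write $S_i^j$ for its first $j$ elements, or all of them if it has fewer. Greedy is *consistent*: deleting any unselected elements leaves its output sequence unchanged.

Let $Q=O\setminus C$ be the set of missed optimal elements, and let
$$V=\max\{f(B):B\subseteq C,\ |B|\le k\}.$$
Borodin et al. (2017) proved that AltGreedy returns at least half the optimal value of $f$ over the $k$-subsets of its input. Therefore
$$V/2\le f(A)\le V.\tag{2}$$

## 4 Theoretical Results

For $t\ge1$, define
$$M=\min\{m,t\sqrt k\},\qquad \Phi=\frac{t^2k\ln M}{M}.$$
Our main results are the following matching bounds. We have not optimized the constants.

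**Theorem 1.** Let $1\le t\le\sqrt{\min\{k,m\}}/60$, $\lambda\in[0,1)$ and $p=1$. There is a dataset with binary features and labels on which objective (1) satisfies, for every tiebreaking order,
$$\Pr[f(A)<\mathrm{OPT}/t]\ \ge\ \Pr[V<\mathrm{OPT}/t]\ \ge\ \exp(-140\,\Phi).$$

**Theorem 2.** For every instance and every $t\ge16$,
$$\Pr[f(A)<\mathrm{OPT}/t]\le\exp(-10^{-8}\,\Phi).$$
This probability is zero if $t>3\cdot10^4\sqrt{\min\{k,m\}}$.

The exponent has order $t\sqrt k\ln(t\sqrt k)$ when $m\ge t\sqrt k$. With fewer machines it has the larger order $t^2k\ln m/m$. The proofs use only (2) about the master, and the construction behind Theorem 1 is a coverage function. Both bounds therefore also hold for the RandGreeDi algorithm of Barbosa et al. (2015) on monotone submodular functions under a cardinality constraint.

The next theorem locates the approximation constant itself. It is proved in Appendix C.

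**Theorem 3.** Every instance satisfies $\mathbb E[f(A)]\ge\mathrm{OPT}/10$. For every $k$ and $m$, there are an instance and a tiebreaking order for which $f(A)=\mathrm{OPT}/4>0$ with probability at least $1-2k^2/m$.

Theorem 2 follows from three lemmas, which are proved in Appendix A. To state them, order $O$ and let $O_o$ be the set of elements before $o$. Define
$$w_o=\Delta(o\mid O_o),\qquad b_o(X)=w_o-\Delta(o\mid O_o\cup X).$$
We think of $b_o(X)$ as the part of the weight $w_o$ that $X$ already supplies. It is non-negative and monotone in $X$. Submodularity and telescoping give
$$b_o(X)\ge w_o-\Delta(o\mid X),\qquad \sum_{o\in O}b_o(X)=g(O)+g(X)-g(O\cup X)\le g(X).\tag{3}$$
We write $w(Y)=\sum_{o\in Y}w_o$, and similarly for other weights. Then $w(O)=g(O)$, and $w(Y)\le g(Y)$ for $Y\subseteq O$.

The first lemma handles the diversity term.

**Lemma 1.** For every partition,
$$\mathrm{OPT}\le4V+\sum_{o\in Q}b_o(S_{\sigma(o)})\le4V+w(Q).$$

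The second lemma is the only step in the proof of Theorem 2 that uses the randomness of the partition. Let $\mathbf S=(S_1,\dots,S_m)$.

**Lemma 2.** For each $o\in O$, fix a number $\pi_o\in[0,1]$ and a function $\psi_o\ge0$ such that $\frac1m\sum_i\psi_o(i,\mathbf s)\le1$ for every tuple $\mathbf s$ of sequences. Then $\mathbb E[Z]\le1$, where
$$Z=\prod_{o\in O\cap C}(1-\pi_o)\prod_{o\in Q}\big(1-\pi_o+\pi_o\,\psi_o(\sigma(o),\mathbf S)\big).$$

We will choose $\pi$ and $\psi$ so that $Z$ is huge on every bad partition. Fix $t\ge16$ and put $s=t/16\ge1$. We may assume $\mathrm{OPT}>0$, and we scale $f$ so that $\mathrm{OPT}=8s$. By (2), the event $f(A)<\mathrm{OPT}/t$ implies $V\le1$. Define
$$j_o=\min\{k,\lceil99/w_o\rceil\},\qquad u_o=\max\{0,\,w_o-1/j_o\},$$
with $j_o=k$ if $w_o=0$. Also define
$$u^*=\frac{200M}{sk},\qquad \kappa=\frac{sk\ln M}{10^4M}.$$
None of these numbers depends on the partition.

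**Definition 1.** Machine $i$ *replaces* $o\in O$ if $b_o(S_i^{j_o})\ge u_o$. Let $\theta_o$ be the fraction of machines that replace $o$. An element $o\in Q$ is *heavy* if $u_o>u^*$. It is *exceptional* if it is heavy, or if both $\kappa u_o>1/10$ and $\theta_o\ge M^{-1/2}$.

**Lemma 3.** Suppose $V\le1$. Then every $o\in Q$ is replaced by its own machine $\sigma(o)$, and the exceptional elements have total $u$-weight at most $1.01s$.

**Proof of Theorem 2.** Apply Lemma 2 with $\pi_o=\min\{1/10,\kappa u_o\}$. Let $\psi_o(i,\mathbf S)=1/\theta_o$ if machine $i$ replaces $o$, and let it be $0$ otherwise.

Consider a partition with $V\le1$. Lemma 1 gives $w(Q)\ge8s-4\ge4s$. Since $1/j_o\le w_o/99+1/k$,
$$u(Q)\ge\tfrac{98}{99}\,w(Q)-1\ge2.95s.$$
Let $Q'$ be the set of non-exceptional elements of $Q$. Lemma 3 gives
$$u(Q')\ge1.94s.\tag{4}$$
By (3), we also have
$$\sum_{o\in O}\theta_ou_o\le\frac1m\sum_i g(S_i)\le1,\qquad u(O\cap C)\le g(O\cap C)\le1.\tag{5}$$

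We now bound the terms of $\ln Z$. By Lemma 3 and concavity of the logarithm, each $o\in Q$ contributes
$$\ln(1-\pi_o+\pi_o/\theta_o)\ge\pi_o\ln(1/\theta_o)\ge0.$$
For $o\in Q'$, this contribution is at least $\kappa u_o(2-e\theta_o)$. There are two cases.

- If $\kappa u_o\le1/10$, then $\pi_o=\kappa u_o$, and we use $\ln(1/\theta)\ge2-e\theta$.
- Otherwise $\pi_o=1/10$, $\theta_o<M^{-1/2}$ and $u_o\le u^*$. The contribution is at least $(\ln M)/20$, whereas $2\kappa u_o\le2\kappa u^*=(\ln M)/25$.

Each $o\in O\cap C$ contributes $\ln(1-\pi_o)\ge-1.06\,\pi_o\ge-1.06\,\kappa u_o$, because $\pi_o\le1/10$. Summing and using (4) and (5),
$$\ln Z\ge\kappa\,(3.88s-e-1.06)\ge\frac{\kappa s}{10}=\frac{\Phi}{256\cdot10^5}.$$
Since $\mathbb E[Z]\le1$, Markov's inequality gives $\Pr[V\le1]\le\exp(-10^{-8}\Phi)$.

Finally, suppose some partition has $V\le1$. Then (4) gives $1.94s\le ku^*=200M/s$, so $t^2\le3\cdot10^4M$. Substituting $M\le m$ and $M\le t\sqrt k$ gives $t\le3\cdot10^4\sqrt{\min\{k,m\}}$. ∎

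The two main theorems also show how imperfect a shuffle may be.

**Corollary 1.** Let $t\ge16$, and draw $\sigma$ from any distribution with Kullback–Leibler divergence $K$ from the uniform one. Then $\Pr[f(A)<\mathrm{OPT}/t]\le10^8(K+\ln2)/\Phi$. In the range of Theorem 1, there are an instance and a distribution with $K\le140\,\Phi$ for which this probability is one.

*Proof.* Suppose an event has probability $P'$ under the given distribution and $P$ under the uniform one. The data processing inequality gives $K\ge P'\ln(1/P)-\ln2$, so the first claim follows from Theorem 2. For the second, condition the uniform distribution on the event in Theorem 1. ∎

## 5 Hard Datasets

We first build a weighted coverage function and then turn it into a dataset. Requiring every decoy to land on a prescribed machine would make the bad event too rare. We instead repeat the decoys so that every machine has all of them, and let a single *trigger* feature determine which decoys a machine selects. Only the triggers and the target features then need to be placed badly.

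Let $k,m,t$ be as in Theorem 1, and set
$$N=\min\{m,\lceil7t\sqrt k\rceil\},\qquad h=\Big\lceil\frac{49t^2k}{N^2}\Big\rceil,\qquad r=\lceil\sqrt{kh}\rceil,\qquad \varepsilon=\frac1{Nr}.$$
Either $h=1$ or $N=m$. Since $M\le N\le8M$ and $M^2\le t^2k$,
$$Nh\le\frac{49t^2k}{N}+N\le\frac{57t^2k}{M}\le k.\tag{6}$$
The last inequality uses the upper bound on $t$. We also have $h\le r$, $r\ge3$ and $Nr\ge7tk$.

In what follows, $j\in[N]$ is a *type*, $a\in[r]$ and $b\in[h]$. The items to be covered are as follows.

| Item | Weight |
|---|---|
| $c_0$ | $r+h+2$ |
| $c_a$ | $r$ |
| $e_{j,a,b}$ | $1$ |
| $v_{j,a}$ | $\varepsilon$ |

There are three kinds of features.

| Feature | Items covered | Number of copies |
|---|---|---|
| Target $o_{j,b}$ | $e_{j,a,b}$ for all $a$ | $1$ |
| Decoy $x_{j,a}$ | $c_a$, $v_{j,a}$, and $e_{j,a,b}$ for all $b$ | $\lceil m\ln(2mNr)\rceil$ |
| Trigger $y_j$ | $c_0$, and $v_{j',a}$ for all $j'\ne j$ and all $a$ | $J=\lfloor m/N\rfloor$ |

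Let $\operatorname{cov}(S)$ be the total weight covered by $S$. By (6), the $Nh$ targets fit in a feasible set. Since $r\le2\sqrt{kh}$ and $N\sqrt h\ge7t\sqrt k$, they cover weight
$$Nhr\ge3.5\,t\,r^2.\tag{7}$$
In contrast, any $k$ features that are not targets cover weight at most
$$(r+h+2)+r^2+kh+1\le3r^2.\tag{8}$$

Let $\mathcal F$ be the event that there are distinct machines $i_1,\dots,i_N$ such that each $i_j$ receives:

- all targets of type $j$;
- exactly one trigger, which is a copy of $y_j$;
- at least one copy of every decoy.

The following lemmas are proved in Appendix B.

**Lemma 4.** On $\mathcal F$, no machine that runs Greedy on $\operatorname{cov}$ selects a target, however ties are broken.

**Lemma 5.** $\Pr[\mathcal F]\ge(30N)^{-Nh}$.

**Lemma 6.** Let $\operatorname{cov}$ be a coverage function on $U$ with positive rational item weights, and let $\xi>0$ and $\lambda\in[0,1)$. There are a binary dataset with feature set $U$ and a number $\alpha>0$ such that objective (1) with $p=1$ satisfies $|f(S)/\alpha-\operatorname{cov}(S)|\le\xi$ for all $S\subseteq U$.

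**Proof of Theorem 1.** Apply Lemma 6 with $\xi=\varepsilon/3$. All values of $\operatorname{cov}$ are multiples of $\varepsilon$, so every greedy choice for $f$ is also a greedy choice for $\operatorname{cov}$. By Lemma 4, $C$ contains no target on $\mathcal F$. On this event, (7) and (8) give
$$tV/\alpha\le t(3r^2+\xi)<3.5\,t\,r^2-\xi\le\mathrm{OPT}/\alpha.$$
Lemma 5, inequality (6) and $M\ge60$ give
$$\ln\frac1{\Pr[\mathcal F]}\le\frac{57t^2k}{M}\ln(240M)\le140\,\Phi.\qquad∎$$

## 6 Conclusion

We determined the worst-case failure probability of Distributed Greedy up to constant factors in the exponent. The result covers losses from $16$ up to a constant fraction of the loss under adversarial partitions. Its constants are large, so it describes an asymptotic rate and does not give useful numerical bounds for small $k$.

Two questions remain open. The best factor that the algorithm guarantees with high probability lies between $1/16$ and $1/4$, and we have not identified it. Also, Theorem 1 allows any computation on the master but assumes that the machines run Greedy. We do not know the smallest failure probability attainable by other core-sets of size $k$.

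## Appendix A

We begin with two bounds on an element that Greedy rejects.

**Claim 1.** Let $S=\text{Greedy}(T)$ and $z\in T\setminus S$. Then:

(a) $g(\{z\})\le f(S)$, and $\Delta(z\mid S^j)\le f(S)/j$ for $1\le j\le k$;

(b) $(k-1)\,d(z,S)+k\,\Delta(z\mid S)\le3f(S)$.

*Proof.* Since $z$ is rejected, $|S|=k$. Let $\mu_j=f(S^{j+1})-f(S^j)\ge0$ for $0\le j<k$. The greedy rule gives
$$\mu_j\ge\Delta(x\mid S^j)+d(x,S^j)\qquad\text{for all }x\in T\setminus S^j.$$
Thus $\mu_0\ge g(\{z\})$. By submodularity, each of $\mu_0,\dots,\mu_{j-1}$ is at least $\Delta(z\mid S^j)$. This proves (a).

For (b), let $\delta=\Delta(z\mid S)$ and $1\le j\le k-1$. We have $d(z,S^j)\le\mu_j-\delta$. For $x\in S\setminus S^j$, summing the triangle inequality over $S^j$ gives
$$j\,d(z,x)\le d(z,S^j)+d(x,S^j)\le2\mu_j-\delta.$$
Hence $d(z,S)\le\mu_j-\delta+\frac{k-j}{j}(2\mu_j-\delta)$, which rearranges to
$$\mu_j\ge\frac{j}{2k-j}\,d(z,S)+\frac{k}{2k-j}\,\delta.$$
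Both coefficients are convex in $j$, and the mean of $j$ over $1,\dots,k-1$ is $k/2$. Jensen's inequality gives
$$f(S)\ge\frac{k-1}{3}\big(d(z,S)+2\delta\big).$$
Since $2(k-1)\ge k$, part (b) follows. ∎

**Proof of Lemma 1.** Let $q=|Q|$. If $q=0$, then $V=\mathrm{OPT}$, so assume $q>0$.

A machine $i$ that holds an element of $Q$ has $|S_i|=k$ and $|S_i\cap O|\le k-q$. Hence $|S_i\setminus O|\ge q$. On each such machine, map its elements of $Q$ into $S_i\setminus O$ by a uniformly random injection $\phi$. For $o\in Q$ with $\sigma(o)=i$, Claim 1(b) and $q\le k$ give
$$(k-1)\,\mathbb E[d(o,\phi(o))]+\Delta(o\mid S_i)\le\frac{(k-1)\,d(o,S_i)+k\,\Delta(o\mid S_i)}{q}\le\frac{3V}{q}.$$
We can therefore fix $\phi$ so that
$$(k-1)\sum_{o\in Q}d(o,\phi(o))\le3V-\sum_{o\in Q}\Delta(o\mid S_{\sigma(o)}).$$

Extend $\phi$ by the identity on $O\cap C$. It remains injective, so $B=\phi(O)$ is a $k$-subset of $C$ that contains $O\cap C$. The triangle inequality gives
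$$D(O)\le D(B)+(k-1)\sum_{o\in Q}d(o,\phi(o)).$$
Also, $g(O)=w(O\cap C)+w(Q)\le g(B)+w(Q)$. Adding these bounds and using $f(B)\le V$,
$$\mathrm{OPT}\le4V+\sum_{o\in Q}\big(w_o-\Delta(o\mid S_{\sigma(o)})\big).$$
The lemma follows from (3) and $b_o(X)\le w_o$. ∎

**Proof of Lemma 2.** Fix $Y\subseteq O$, and let $\mathbf S^{-Y}$ be the tuple of greedy outputs after $Y$ is deleted from the machines. By consistency, $\mathbf S=\mathbf S^{-Y}$ whenever $Y\subseteq Q$. Therefore
$$\mathbb E\Big[\mathbf 1[Y\subseteq Q]\prod_{o\in Y}\psi_o(\sigma(o),\mathbf S)\Big]\le\mathbb E\Big[\prod_{o\in Y}\psi_o(\sigma(o),\mathbf S^{-Y})\Big]\le1.$$
The last step holds because, conditionally on $\mathbf S^{-Y}$, the machines $\sigma(o)$ for $o\in Y$ are independent and uniform.

Multiply this inequality by $\prod_{o\in Y}\pi_o\prod_{o\in O\setminus Y}(1-\pi_o)$ and sum over all $Y\subseteq O$. The left sides add up to $\mathbb E[Z]$, and the multipliers add up to $1$. ∎

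**Proof of Lemma 3.** Let $o\in Q$ and $i=\sigma(o)$. Since $f(S_i)\le V\le1$, Claim 1(a) and (3) give $b_o(S_i^{j_o})\ge w_o-1/j_o$. As $b_o\ge0$, machine $i$ replaces $o$. Claim 1(a) also gives $w_o\le g(\{o\})\le1$. So whenever $u_o>0$,
$$j_o\le\frac{99}{w_o}+1\le\frac{100}{u_o}.\tag{9}$$

Next, at most $M$ machines hold a heavy element. This is immediate if $M=m$. Otherwise $M=16s\sqrt k$, and since $u(O)\le8s$, the number of heavy elements is at most $8s/u^*=s^2k/(25M)\le M$.

Keep the partition fixed, and form a random set $X\subseteq C$ as follows.

- Take the first $\lfloor100/u^*\rfloor$ selections of every machine that holds a heavy element.
- Draw $\lceil5\sqrt M\rceil$ machines independently and uniformly, and take the first $\lfloor1000\kappa\rfloor$ selections of each.

Since $\lceil5\sqrt M\rceil\le6\sqrt M$ and $(\ln M)/\sqrt M\le2/e$,
$$|X|\le\frac{100M}{u^*}+6000\,\kappa\sqrt M=\frac{sk}{2}+0.6\,sk\,\frac{\ln M}{\sqrt M}\le sk.$$
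This implies $g(X)\le s$. Indeed, if $|X|\le k$, then $g(X)\le V\le1$. Otherwise, write $g(X)$ as a sum of $|X|$ successive marginal gains. The $k$ largest gains add up to at least $g(X)/s$. By submodularity, they add up to at most the $g$-value of the corresponding $k$ elements, which is at most $V\le1$.

By (9), every heavy element $o$ satisfies $b_o(X)\ge u_o$. Every other exceptional element has $j_o\le1000\kappa$ and $\theta_o\ge M^{-1/2}$. With probability at least $1-e^{-5}$, one of the sampled machines replaces it, and then $b_o(X)\ge u_o$. Taking expectations in (3),
$$(1-e^{-5})\sum_{o\text{ exceptional}}u_o\le\mathbb E[g(X)]\le s.$$
The lemma follows because $1/(1-e^{-5})<1.01$. ∎

## Appendix B

**Proof of Lemma 4.** On $\mathcal F$, targets occur only on the machines $i_1,\dots,i_N$, and all targets on $i_j$ have type $j$. We follow Greedy on machine $i_j$.

The trigger has value at least $r+h+2$, a decoy has value $r+h+\varepsilon$, and a target has value $r$. So $y_j$ is selected first. It covers the items $v_{j',a}$ of all other types.

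Suppose only decoys of type $j$ have been selected since then, and some $c_a$ is still uncovered. Then $x_{j,a}$ has gain $r+h+\varepsilon$. A decoy of another type has gain at most $r+h$, a target has gain at most $r$, and a copy of a selected decoy has gain zero. By induction, Greedy next selects one copy of each of $x_{j,1},\dots,x_{j,r}$, in some order.

Every target on this machine now has gain zero. Each of the other $(N-1)r$ decoys has gain $h>0$ until one of its copies is selected. Thus no target can appear among the first $1+Nr\ge k$ selections. ∎

**Proof of Lemma 5.** A given machine receives no copy of a given decoy with probability at most $1/(2mNr)$. So with probability at least $1/2$, every machine receives every decoy. This event is independent of the placement of the targets and triggers.

Fix distinct machines $i_1,\dots,i_N$. The targets are placed as required with probability $m^{-Nh}$. The triggers are placed as required with probability
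$$\Big(\frac Jm\Big)^N\Big(1-\frac Nm\Big)^{(J-1)N}\ge(2N)^{-N}e^{-N}.$$
Here we used $J\ge m/(2N)$, $N/m\le1/J$ and $(1-1/J)^{J-1}\ge1/e$. When $J=1$, the second factor is $1$.

Different tuples give disjoint events, because the locations of the targets determine the tuple. The number of tuples is
$$m(m-1)\cdots(m-N+1)\ge m^N\,\frac{N!}{N^N}\ge m^Ne^{-N}.$$
Therefore
$$\Pr[\mathcal F]\ge\tfrac12\,(2e^2N)^{-N}\,m^{-N(h-1)}.$$
Since $h=1$ or $N=m$, the last factor equals $N^{-N(h-1)}$. The lemma follows from $4e^2<30$. ∎

**Proof of Lemma 6.** After scaling, we may assume that the item weights are integers. Replace an item of weight $\omega$ by $\omega$ labels, so that $\operatorname{cov}(S)$ counts the covered labels. Number the labels $1,\dots,|L|$.

For $n>|L|$, create one row for each pair $(\rho,z)\in[n]\times\{0,1\}$. Label $\ell$ equals $1$ exactly on the two rows with $\rho=\ell$. Feature $x$ equals $1$ if $\rho$ is a label covered by $x$, and equals $z$ otherwise. We let $n\to\infty$ with everything else fixed, and measure entropy in bits.

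Both $\Pr[x=1]$ and $\Pr[x=1\mid\ell=0]$ are $\frac12+O(1/n)$. Hence both $H(x)$ and $H(x\mid\ell=0)$ are $1-O(n^{-2})$. Moreover, $H(x\mid\ell=1)$ is $0$ if $x$ covers $\ell$, and is $1$ otherwise. Since $\Pr[\ell=1]=1/n$,
$$I(x,\ell)=\frac1n\,\mathbf 1[x\text{ covers }\ell]+O(n^{-2}).$$
All labels have the same entropy $H_n=\Theta((\log n)/n)$. Put $\beta_n=1/(n\sqrt{H_n})=\Theta((n\log n)^{-1/2})$. Then
$$\frac{I(x,\ell)}{\sqrt{H(x)H(\ell)}}=\beta_n\big(\mathbf 1[x\text{ covers }\ell]+o(1)\big).$$

Two features differ on an $O(1/n)$ fraction of the rows. Therefore
$$1-\frac{I(x,y)}{H(x,y)}=\frac{H(x\mid y)+H(y\mid x)}{H(x,y)}\le\frac{2H(x\oplus y)}{H(x)}=O\Big(\frac{\log n}{n}\Big)=o(\beta_n).$$
With $\alpha=(1-\lambda)\,k(k-1)\,\beta_n/(2|L|)$, it follows that $f(S)/\alpha\to\operatorname{cov}(S)$ for every $S$. There are finitely many sets $S$, so a large enough $n$ proves the lemma. ∎

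## Appendix C

**Proof of Theorem 3.** For the guarantee, we combine Lemma 1 with the argument of Mirrokni and Zadimoghaddam (2015, Lemma 2.4), which we repeat here.

Fix $o\in O$ and condition on the locations of all other elements. Let $R$ be the set of machines that would reject $o$ if they received it. For $i\in R$, consistency shows that $S_i$ does not depend on $\sigma(o)$. Under this conditioning,
$$\mathbb E\big[\mathbf 1[o\in Q]\,b_o(S_{\sigma(o)})\big]=\frac1m\sum_{i\in R}b_o(S_i)\le\mathbb E\Big[\frac1m\sum_{i=1}^m b_o(S_i)\Big].$$
Remove the conditioning and sum over $o$. By (3), the right sides add up to at most $\mathbb E[V]$. Lemma 1 and (2) now give $\mathrm{OPT}\le5\,\mathbb E[V]\le10\,\mathbb E[f(A)]$.

For the example, let $g=0$, and let $U$ be the disjoint union of $W$, $X$ and $O$, with $|W|=|O|=k$. The distance between two distinct points depends only on their classes.

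| | $W$ | $X$ | $O$ |
|---|---|---|---|
| $W$ | 1 | 1 | 2 |
| $X$ | 1 | 2 | 2 |
| $O$ | 2 | 2 | 4 |

This is a metric: in a triangle with a side of length $4$, the other sides are at least $2$, and every other triangle has sides in $\{1,2\}$. The optimum is $f(O)=4\binom k2$. Break ties in the order $W,X,O$.

Choose $X$ so large that, with probability at least $1-1/m$, every machine receives at least $k$ points of $X$. Some two points of $W\cup O$ share a machine with probability at most $\binom{2k}{2}/m$. So with probability at least $1-2k^2/m$, every machine has at least $k$ points of $X$ and at most one other point.

On this event, a machine that holds a point of $W$ selects it first. A machine that holds a point of $O$ selects only points of $X$, because after $j$ such selections both classes have gain $2j$. Thus $W\subseteq C\subseteq W\cup X$.

On the master, after $j$ selections from $W$, every remaining point has score $j$. The tiebreaking order therefore gives $A=W$, and $f(A)=\binom k2=\mathrm{OPT}/4$. ∎
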